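# Speed Limits for Projection Free Rank-Drop Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe (FW) steps, away steps and the rank-drop steps of Cheung and Li all move along a line through the current iterate and one atom of the nuclear norm ball. We determine how fast feasible descent methods built from such steps can converge. Our results hold on every instance with a convex $C^2$ objective, quadratic growth, strict complementarity and a solution of rank at least two, with constants that depend on the instance. In the worst case over starting points, the best error attainable in $k$ steps is $\Theta(k^{-4})$. It is $\Theta(k^{-2})$ if forward steps must use the FW atom, or if all steps must give sufficient decrease, and it is $\Theta(k^{-1})$ if both are required. The same argument shows that no rule for choosing or scheduling non-increasing rank-drop steps improves the worst-case $O(1/k)$ rate of FW with exact line search. We also give fixed starting points from which the published rank-drop method has error $\Theta(1/k)$, as does the method that always takes the best step over all atoms.

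## 1 Introduction

The Frank-Wolfe algorithm is a standard method for the problem
$$\min_{X\in\mathbb R^{m\times n}} f(X)\quad\text{s.t.}\quad \|X\|_{NN}\le 1, \tag{1}$$
since an iteration needs only one singular vector pair and one rank-one update. To keep the rank of the iterates small, Cheung and Li [2017] interleave FW steps with *rank-drop steps*. They prove that the resulting method, RDFW, retains the $O(1/k)$ rate.

One might expect that this rate can be improved. On polytopes, steps that remove weight from atoms cure the zigzagging of FW [Canon and Cullum, 1968; Wolfe, 1970] and give linear convergence for strongly convex objectives [Guélat and Marcotte, 1986; Lacoste-Julien and Jaggi, 2015]. A rank-drop step has additional freedom. It is chosen from a continuum of atoms, and it is accepted whenever it does not increase $f$, even if it passes the minimizer on its line. Our goal is to find out how much speed this freedom can provide.

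On the closely related spectrahedron, FW itself converges linearly to a strictly complementary solution of rank one [Garber, 2019]. For higher rank, the known linear rates use block updates [Allen-Zhu et al., 2017; Ding et al., 2020a; 2020b] or rank-two pairwise steps [Garber, 2025; 2026]. The closest negative result is an example of Garber [2026, Section 2.2] on the spectrahedron. It has a rank-one solution without strict complementarity, and it shows that a *single* FW or away step may fail to contract the error. It does not address sequences of steps or other choices of atoms.

Other lower bounds concern different settings. That of Jaggi [2013] needs the dimension to grow with $k$. Halbey et al. [2026] treat plain FW on strongly convex sets. The exponent 4 also appears in [Pokutta, 2026], as an oracle complexity over strongly convex sets of growing dimension.

We prove lower bounds for whole sequences of steps, with arbitrary backward atoms, on every fixed instance that satisfies the assumptions of Section 3.1. They hold even for a method that knows the solution, and we match each of them by a construction. The optimal rates of descent methods, in the worst case over starting points, are given in Table 1.

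| | sufficient decrease (S) | any non-increasing step |
|---|---|---|
| **forward atoms from the FW oracle (O)** | $k^{-1}$ | $k^{-2}$ |
| **arbitrary forward atoms** | $k^{-2}$ | $k^{-4}$ |

*Table 1: The optimal rate $k^{-p}$ in each of four classes. Backward atoms are arbitrary throughout.*

### 1.1 Notation

The feasible set of (1) is $\mathcal B$; any other radius reduces to 1 by scaling. An *atom* is a matrix $uv^\top$ with unit vectors $u,v$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_{sp}$ for the spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The error and the FW gap are
$$h(X)=f(X)-f^*,\qquad g(X)=\max_{Z\in\mathcal B}\langle\nabla f(X),X-Z\rangle .$$
The number $L$ bounds the norms of $\nabla f$ and $\nabla^2f$ on $\{\|X\|\le3\}$.

Positive constants $c,C$ may change from line to line. They depend only on the instance and on the parameters fixed in the statement at hand. A point $X\in\mathcal B$ is *near the solution* if $h(X)$ is below a sufficiently small constant of this kind. Terms $o(1)$ tend to zero uniformly with the error.

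## 2 The Frank-Wolfe Algorithm and Backward Steps

All the steps that we study have the form
$$X_{k+1}=X_k+\tau_k(Z_k-X_k),\qquad Z_k\text{ an atom},\quad\tau_k\in\mathbb R. \tag{2}$$
The step is *forward* if $\tau_k>0$ and *backward* if $\tau_k<0$.

An FW step is a forward step toward an *FW atom*, which is an atom that attains $g(X_k)$. The *short step* $\tau=g(X)/(4L)$ decreases $f$ by at least
$$g(X)^2/(8L)=2L\tau^2. \tag{3}$$
Exact line search also gains at least $g(X)^2/(8L)$. Since $g\ge h$, this gives the usual $O(1/k)$ rate.

An away step is a backward step from an atom in a stored decomposition of $X_k$. The in-face away step of Freund et al. [2015] instead takes an atom of the minimal face containing $X_k$.

### 2.1 Rank-Drop Steps

Let $X=U\Sigma V^\top$ be a thin SVD. A rank-drop step is a backward step with
$$Z=Ust^\top V^\top,\qquad \tau=-\frac{1}{s^\top\Sigma^{-1}t-1},\qquad\|s\|=\|t\|=1. \tag{4}$$
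It lowers the rank by one. Put $W=U^\top\nabla f(X)V$ and $\kappa=(1-\|X\|_{NN})/2$. The candidate computed by RDFW is of one of two types.

- **Exterior:** $s=t$ maximizes $s^\top Ws/s^\top\Sigma^{-1}s$.
- **Interior:** $s,t$ are left and right null vectors of $W+\nu\Sigma^{-1}$ for some real $\nu$, and $\kappa\, s^\top\Sigma^{-1}t\ge1$.

Both types give feasible points [Cheung and Li, 2017, Theorems 3.4 and 3.9]. RDFW takes FW steps with exact line search. After each one it computes a candidate and accepts it if $f$ does not increase.

## 3 Atomic Steps

### 3.1 The Atomic Descent Framework

Throughout, $f$ is convex and $C^2$ on $\mathbb R^{m\times n}$, and (1) has a solution $X^*$ of rank $r\ge2$ with the following properties.

- **(A1) Quadratic growth.** There is $\mu>0$ with $h(X)\ge\frac\mu2\|X-X^*\|^2$ on $\mathcal B$.
- **(A2) Strict complementarity.** The largest singular value $\lambda$ of $\nabla f(X^*)$ is positive and has multiplicity exactly $r$.

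The simplest example is $f(X)=\frac12\|X-I\|^2$ on $2\times2$ matrices. For convex quadratics, such as the matrix completion loss, (A1) follows from (A2) and uniqueness of the solution (see Appendix A.1).

A *descent step* is a step (2) between points of $\mathcal B$ that does not increase $f$. A *descent sequence* is an infinite sequence of such steps. We do not restrict how it is computed. Table 1 refers to two optional conditions.

- **(O)** Every forward step uses an FW atom.
- **(S)** Every step satisfies $f(X_k)-f(X_{k+1})\ge\beta\tau_k^2$, for a fixed $\beta>0$.

**Theorem 3.1.** *Fix one of the four classes in Table 1, with exponent $p$.*

1. *For every $k\ge1$ there is $X_0\in\mathcal B$ such that every descent sequence in the class that starts at $X_0$ has $h(X_k)\ge ck^{-p}$.*
2. *From every $X_0\in\mathcal B$, some descent sequence in the class has $h(X_k)\le Ck^{-p}$ for all $k\ge1$. For the classes with (S), this part assumes that $\beta$ is at most a positive constant depending on the instance.*

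### 3.2 The Lower Bounds

Let $X^*=U_*\Sigma_*V_*^\top$ be a thin SVD with singular vectors $u_i^*,v_i^*$, and let $P=U_*V_*^\top$. By optimality and (A2), $\|X^*\|_{NN}=1$ and
$$-\nabla f(X^*)=\lambda P+H,\qquad U_*^\top H=0,\quad HV_*=0,\quad\|H\|_{sp}=\lambda-\gamma,\quad\gamma>0.$$
The optimal face is $\mathcal F=\{U_*MV_*^\top:M\succeq0,\ \operatorname{tr}M=1\}$. Let $T$ be the span of $\mathcal F-X^*$, let $\Pi$ be the orthogonal projection onto $T$, and let $X_{\mathcal F}$ be the point of $\mathcal F$ nearest to $X$.

We track the *depth* $\ell$ and the *twist* $\omega$, together with an auxiliary function $\psi$:
$$\ell(X)=1-\langle P,X\rangle,\qquad \omega(X)=u_2^{*\top}Xv_1^*-u_1^{*\top}Xv_2^*,\qquad \psi(X)=\sum_{i\le r}\sigma_i(X)-\langle P,X\rangle .$$
All three vanish on $\mathcal F$. The next lemma collects their properties. Its distance bound is a version of [Ding et al., 2020a, Lemma 14].

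**Lemma 3.2.** *For all $X\in\mathcal B$:*

- (a) $\gamma\ell(X)\le\langle\nabla f(X^*),X-X^*\rangle\le\min\{2\lambda\ell(X),h(X)\}$.
- (b) $\|X-X_{\mathcal F}\|^2\le8\ell(X)$ *and* $\omega(X)^2\le2\psi(X)\le2\ell(X)$.
- (c) $h(X)+c\|\Pi\nabla f(X)\|\le g(X)\le C\sqrt{h(X)}$ *and* $h(X)\le C(\ell(X)+g(X)^2)$.

A point with error $\varepsilon$ can have twist of order $\sqrt\varepsilon$, but its depth is only $O(\varepsilon)$. Removing the twist quickly requires long steps or atoms of large twist, and such atoms are deep. Both options are limited.

**Lemma 3.3.** *Let $X\to X+\tau(Z-X)$ be a descent step near the solution.*

- (a) $|\tau|\le C\sqrt{h(X)}$ *and* $|\tau|\ell(Z)\le Ch(X)$.
- (b) *If $\tau>0$, then* $\ell(Z)\le Cg(X)\le C\sqrt{h(X)}$.
- (c) *If $Z$ is an FW atom, then* $\ell(Z)\le Ch(X)$.

Call $X\in\mathcal B$ *$\alpha$-twisted* if $\omega(X)^2\ge\alpha h(X)>0$. For the lower bounds, (S) can be weakened to its consequence
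$$\beta\sum_{k\ge0}\tau_k^2\le h(X_0). \tag{S'}$$

**Theorem 3.4.** *Fix $\alpha,\beta>0$. Let $X_0$ be $\alpha$-twisted and near the solution, with $h(X_0)=\varepsilon$. Every descent sequence from $X_0$ satisfies*
$$h(X_k)\ge c\varepsilon\qquad\text{for all }k\le c\varepsilon^{-1/p}.$$
*Here $p=4$ in general, $p=2$ under either (O) or (S'), and $p=1$ under both.*

Comparing $\sum|\tau_k|$ with $\sum\tau_k^2$ is the classical idea of Canon and Cullum [1968] and Wolfe [1970]. Their obstruction is leftover weight on a bad atom, which a backward step can delete. The twist survives backward steps.

Twisted points exist, and they are typical.

**Lemma 3.5.** *Let $X^\theta=R_\theta X^*$, where $R_\theta$ rotates the plane of $u_1^*,u_2^*$ by the angle $\theta$. For small $\theta\ne0$, the point $X^\theta$ is feasible, has rank $r$, is $c$-twisted, and has error $\Theta(\theta^2)$. Moreover, for small $\varepsilon>0$, a uniformly random point of $\{X\in\mathcal B:h(X)\le\varepsilon\}$ is $\alpha$-twisted with probability at least $1-C\sqrt\alpha$, where $C$ is independent of $\alpha$.*

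Part 1 of Theorem 3.1 follows by taking $X_0=X^\theta$ with $\theta$ a small multiple of $k^{-p/2}$.

#### Comparison with Existing Step Rules

Rank-drop steps need not satisfy (S). However, a long backward step that gains little leaves a large FW gap, so the next line search must gain a comparable amount. To make this precise, we separate two kinds of atoms.

**Lemma 3.6.** *There are $\eta\in(0,\frac12)$, $\mu_0>0$ and a Euclidean ball $\mathcal U$ around $X^*$ such that, for all $X,Y\in\mathcal U$ and all atoms $Z$:*

- (a) *If $\ell(Z)\le\eta$, then* $\langle\nabla^2f(Y)(Z-X),Z-X\rangle\ge\mu_0$.
- (b) *If $\ell(Z)\ge\eta$, then* $\langle\nabla f(Y),Z-X\rangle\ge\mu_0$.
- (c) $\langle\nabla^2f(Y)E,E\rangle\ge\mu_0\|E\|^2$ *for all $E\in T$.*

**Lemma 3.7.** *Fix $q$. Suppose a descent sequence starts near the solution, and each step either*

1. *ends at a minimizer of $f$ on the segment $[X_k,X_{k+1}]$, or*
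2. *belongs to a run of at most $q$ backward steps that is followed by an FW step with exact line search.*

*Then (S') holds with a constant $\beta>0$.*

A run of rank-drop steps has length at most $\min\{m,n\}$. A run of steps to the relative boundary of the minimal face has length at most $\min\{m,n\}+1$. Theorem 3.4 therefore gives the following.

**Corollary 3.8.** *Combine FW steps, taken with exact line search, with any one of the following:*

- *feasible, non-increasing rank-drop steps, chosen and scheduled by any rule;*
- *backward steps with exact line search from arbitrary atoms, including away and in-face away steps;*
- *non-increasing in-face away steps to the relative boundary of the minimal face.*

*For every $k\ge1$ there is a starting point of rank $r$ from which every such method has $h(X_k)\ge c/k$.*

In particular, no reformulation of the subproblems that select the step (4) can improve the order of the bound in [Cheung and Li, 2017, Theorem 4.1].

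### 3.3 The Matching Constructions

A *stage* is a finite sequence of descent steps that takes the error from $\varepsilon$ to at most $(1-c)\varepsilon$. We first identify the possible sources of error. For $X$ with singular triples $(\sigma_i,u_i,v_i)$ and $G=-\nabla f(X)$, put
$$w=1-\sum_{i\le r}\sigma_i,\qquad d_i=\langle G,u_iv_i^\top-X\rangle,\qquad y_i=\|(I-u_iu_i^\top)Gv_i\|+\|(I-v_iv_i^\top)G^\top u_i\| .$$

**Lemma 3.9.** *Near the solution, $h(X)\le C\big(w+\max_{i\le r}(|d_i|+y_i)^2\big)$. Moreover, some descent step with $|\tau|\ge cw$ decreases $f$ by at least $\mu_0|\tau|$.*

A large $w$ or $d_i$ is thus handled by one step. A large $y_i$ calls for rotating the singular pair $(u,v)=(u_i,v_i)$ toward unit vectors $u'\perp u$ and $v'\perp v$. This is the motion of the pairwise step in [Garber, 2026]. The difficulty is to carry it out by descent steps of the form (2).

For a base point $\bar X$ with singular triple $(\sigma,u,v)$ and a symmetric $2\times2$ matrix $S$, define
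$$X(S)=\frac{\bar X+[u\ u']\,S\,[v\ v']^\top}{1+\operatorname{tr}S}. \tag{5}$$
Replacing $S$ by $S\pm\xi\xi^\top$ is a step of the form (2), with
$$\tau=\pm\|\xi\|^2/(1+\operatorname{tr}S\pm\|\xi\|^2).$$
For a number $y$ of order $\sqrt\varepsilon$, we follow the path
$$S(D)=\begin{pmatrix}-a&b\\ b&e\end{pmatrix},\qquad a=D-y^2,\quad b=\frac{K(D^2-y^4)}{y},\quad e=\frac{b^2}{\sigma-a},\qquad y^2\le D\le\rho y. \tag{6}$$
The entry $b$ performs the rotation. The entry $-a$ deliberately underweights $uv^\top$. This makes longer forward steps toward more strongly tilted atoms into descent steps, so the rotation accelerates. The constants $K,\rho,\zeta$ are fixed in the proof.

> **Algorithm 1: Rotation by descent steps**
>
> Set $D\leftarrow y^2$ and repeat:
> 1. Set $t\leftarrow\zeta^2D$, or $t\leftarrow\zeta^2y\sqrt D$ if (S) is required.
> 2. Set $D'\leftarrow D+\zeta ty/\sqrt D$. Stop if $D'>\rho y$.
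> 3. Find $\xi,\xi'\in\mathbb R^2$ with $\xi\xi^\top-\xi'\xi'^\top=S(D')-S(D)$ such that adding $\xi\xi^\top$ to $S(D)$ decreases $f$ by exactly $y(b(D')-b(D))/8$.
> 4. Step forward to $X(S(D)+\xi\xi^\top)$, then backward to $X(S(D'))$. Set $D\leftarrow D'$.

**Theorem 3.10.** *From every point near the solution with error $\varepsilon>0$, there is a stage of at most $C\varepsilon^{-1/4}$ steps. There is also a stage of at most $C\varepsilon^{-1/2}$ steps that satisfies (S) with $\beta=\min\{1,\mu_0/2\}$.*

For the class with (O) alone, we use long FW steps. Bach [2021] and Wirth et al. [2023] showed that open-loop step sizes can outperform line search on polytopes. Here the steps must also be non-increasing.

**Theorem 3.11.** *From every point near the solution with error $\varepsilon>0$, there is a stage of at most $C\varepsilon^{-1/2}$ forward steps toward FW atoms.*

These theorems give part 2 of Theorem 3.1. For $\beta\le2L$, short FW steps belong to all four classes by (3). They settle the case $p=1$, and they bring any starting point near the solution in a bounded number of steps. In the other three classes we then concatenate stages. Summing a geometric series shows that error $\varepsilon$ is reached within $C\varepsilon^{-1/p}$ steps.

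## 4 Convergence Analysis of a Single Run

The bad starting point in Theorem 3.1 depends on $k$. For two natural kinds of method, one starting point serves for all $k$. Call a descent sequence *$\vartheta$-greedy* if every step gains at least a fraction $\vartheta$ of the largest decrease available from any descent step.

**Theorem 4.1.** *Fix $\alpha>0$ and $\vartheta\in(0,1]$, and let $X_0$ be $\alpha$-twisted and near the solution. Then $h(X_k)=\Theta(1/k)$ as $k\to\infty$ for*

- (a) *RDFW, provided that $X_0$ has rank $r$;*
- (b) *every $\vartheta$-greedy sequence.*

By Lemma 3.5, the conclusion of (b) holds with probability tending to one for a uniformly random start in a shrinking sublevel set. From such a start, always taking the best step gives error of order $1/k$, although another descent sequence achieves $O(k^{-4})$.

Both parts rest on the following lemma.

**Lemma 4.2.** *Let $A\ge1$ and $\alpha>0$. Let $h_0\ge h_1\ge\dots\ge0$ and $\Delta_j=h_j-h_{j+1}$. Suppose that $a_0>\alpha h_0$ and, for all $j$,*
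$$a_j\le Ah_j,\qquad h_j\le A(a_j+\Delta_j),\qquad a_{j+1}\ge a_j-Ah_j^{1/2}\Delta_j^{3/4}.$$
*If $h_0$ is small enough in terms of $A$ and $\alpha$, then $\liminf_j jh_j>0$.*

## 5 Discussion

The proof of Theorem 3.4 uses the rank of $Z_k$ only through the bound $\|Z_k-X_k\|\ge\sigma_r(X_k)$. It therefore applies to all targets $Z_k\in\mathcal B$ of rank less than $r$. Targets of rank $r-1$ cannot beat $k^{-4}$ in the worst case, whereas targets of rank $r$ give a linear rate for strongly convex $f$ [Allen-Zhu et al., 2017].

Pairwise steps escape the bound because no intermediate point has to be a descent point. Lemma 3.3(a) uses only that both ends of the step have small error. Together with Lemma 3.2(b), it shows that any step (2) between feasible points of error at most $\varepsilon'$ changes the twist by $O(\varepsilon'^{3/4})$. To halve the twist of an $\alpha$-twisted point of error $\varepsilon$ in a bounded number of such steps, a method must therefore let the error rise to $\Omega(\varepsilon^{2/3})$.

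Our results count steps, and they do not diminish the savings in rank and cost per step that motivate RDFW. The constructions of Section 3.3 use general atomic steps and constants tuned to the instance. Their purpose is to show that the exponents are exact.

## 6 Conclusions

Under quadratic growth and strict complementarity, and for solutions of rank at least two, descent along lines through atoms has optimal worst-case exponents $1$, $2$, $2$ and $4$ in the four classes of Table 1. With FW atoms and exact line search, every choice of non-increasing rank-drop steps leaves the exponent at $1$. A feasible method with a uniform linear rate must either allow the objective to increase or use updates outside the form (2).

## References

- [Allen-Zhu et al., 2017] Z. Allen-Zhu, E. Hazan, W. Hu and Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. arXiv:1708.02105.
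- [Bach, 2021] F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.* 3(4).
- [Canon and Cullum, 1968] M. Canon and C. Cullum. A tight upper bound on the rate of convergence of Frank-Wolfe algorithm. *SIAM J. Control* 6(4).
- [Cheung and Li, 2017] E. Cheung and Y. Li. Projection free rank-drop steps. arXiv:1704.04285.
- [Davis and Kahan, 1970] C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7(1).
- [Ding et al., 2020a] L. Ding, J. Fan and M. Udell. $k$FW: A Frank-Wolfe style algorithm with stronger subproblem oracles. arXiv:2006.16142.
- [Ding et al., 2020b] L. Ding, Y. Fei, Q. Xu and C. Yang. Spectral Frank-Wolfe algorithm: Strict complementarity and linear convergence. arXiv:2006.01719.
- [Freund et al., 2015] R. Freund, P. Grigas and R. Mazumder. An extended Frank-Wolfe method with "in-face" directions, and its application to low-rank matrix completion. arXiv:1511.02204.
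- [Garber, 2019] D. Garber. Linear convergence of Frank-Wolfe for rank-one matrix recovery without strong convexity. arXiv:1912.01467.
- [Garber, 2025] D. Garber. A randomized linearly convergent Frank-Wolfe-type method for smooth convex minimization over the spectrahedron. arXiv:2503.01441.
- [Garber, 2026] D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569.
- [Guélat and Marcotte, 1986] J. Guélat and P. Marcotte. Some comments on Wolfe's 'away step'. *Math. Program.* 35(1).
- [Halbey et al., 2026] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato and S. Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378.
- [Jaggi, 2013] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*.
- [Lacoste-Julien and Jaggi, 2015] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. *NIPS*.
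- [Pokutta, 2026] S. Pokutta. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902.
- [Wirth et al., 2023] E. Wirth, T. Kerdreux and S. Pokutta. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. *AISTATS*.
- [Wolfe, 1970] P. Wolfe. Convergence theory in nonlinear programming. In *Integer and Nonlinear Programming*.

## A Omitted Proofs

We write $\nabla f^*=\nabla f(X^*)$. This matrix is orthogonal to $T$. By (A1), $\|X-X^*\|$ and $\|\nabla f(X)-\nabla f^*\|$ are at most $C\sqrt{h(X)}$ on $\mathcal B$.

### A.1 Proof of Lemma 3.2

(a) We have $\langle\nabla f^*,X-X^*\rangle=\lambda\ell(X)-\langle H,X\rangle$. Since $\|(\lambda-\gamma)P\pm H\|_{sp}\le\lambda-\gamma$, we get $|\langle H,X\rangle|\le(\lambda-\gamma)\ell(X)$. The bound by $h$ is convexity.

(b) Let $Z=uv^\top$ be an atom and put $x=U_*^\top u+V_*^\top v$. Then $\|x\|^2\ge4u^\top Pv=4(1-\ell(Z))$, so $\|x\|\ge2(1-\ell(Z))$. Take a unit vector $z$ with $z^\top x=\|x\|$. Then
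$$\|u-U_*z\|^2+\|v-V_*z\|^2=4-2\|x\|\le4\ell(Z).$$
Hence $\|Z-U_*zz^\top V_*^\top\|^2\le8\ell(Z)$. The squared distance to $\mathcal F$ is convex and $\ell$ is affine, so the bound extends to $\mathcal B$.

For every $\theta$, the matrix $P\cos\theta+(u_2^*v_1^{*\top}-u_1^*v_2^{*\top})\sin\theta$ has rank at most $r$ and spectral norm at most 1. With $N=\sum_{i\le r}\sigma_i(X)\le1$, this gives $\omega^2+\langle P,X\rangle^2\le N^2$. Therefore
$$\omega^2\le\psi\,(N+\langle P,X\rangle)\le2\psi\le2\ell .$$

(c) If $E\in T$ and $\|E\|\le\sigma_r(X^*)$, then $X^*+E\in\mathcal F$. Testing the gap on these points gives $g\ge h+\sigma_r(X^*)\|\Pi\nabla f(X)\|$. By optimality of $X^*$,
$$g\le\langle\nabla f^*,X-X^*\rangle+2\|\nabla f(X)-\nabla f^*\|\le C\sqrt h .$$
Finally, expanding $h\le\langle\nabla f(X),X-X^*\rangle$ gives
$$
\begin{aligned}
h&\le\langle\nabla f^*,X-X_{\mathcal F}\rangle+\langle\nabla f(X)-\nabla f^*,X-X_{\mathcal F}\rangle+\langle\Pi\nabla f(X),X_{\mathcal F}-X^*\rangle\\
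&\le2\lambda\ell+C\sqrt{h\ell}+Cg\sqrt h .
\end{aligned}
$$
This implies $h\le C(\ell+g^2)$. ∎

Parts (a) and (b) do not use (A1). For a convex quadratic, $h(X)=\langle\nabla f^*,X-X^*\rangle+\frac12\|\mathcal A(X-X^*)\|^2$ for a linear map $\mathcal A$, and uniqueness makes $\mathcal A$ injective on $T$. Parts (a) and (b) bound $\|X-X_{\mathcal F}\|$, and then $\|\mathcal A(X_{\mathcal F}-X^*)\|$, by $C\sqrt h$. This yields (A1), as in [Ding et al., 2020b].

### A.2 Proof of Lemma 3.3

Let $X'$ be the new point and $h=h(X)$. We have $\|X'-X\|\le C\sqrt h$ and $\|Z-X\|\ge\sigma_r(X)\ge c$, so $|\tau|\le C\sqrt h$. The identity $\tau\ell(Z)=\ell(X')-(1-\tau)\ell(X)$ and Lemma 3.2(a) complete (a).

By Lemma 3.2(a) and (b),
$$\gamma\ell(Z)\le\langle\nabla f^*,Z-Z_{\mathcal F}\rangle\le\langle\nabla f(X),Z-Z_{\mathcal F}\rangle+C\sqrt{h\,\ell(Z)}.$$
For an FW atom the last inner product is nonpositive, which proves (c). For a forward descent step, convexity gives $\langle\nabla f(X),Z-X\rangle\le0$, so that inner product is at most $g(X)$. Since $h\le g$, (b) follows. ∎

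### A.3 Proof of Theorem 3.4

Put $\bar\ell=\varepsilon$ under (O), and $\bar\ell=\sqrt\varepsilon$ otherwise. Every forward atom has depth at most $C\bar\ell$ by Lemma 3.3, and every iterate has depth at most $\varepsilon/\gamma$.

Let $M=\sum_{j<k}|\tau_j|$. Summing the identities $\ell(X_{j+1})-\ell(X_j)=\tau_j(\ell(Z_j)-\ell(X_j))$ gives
$$\sum_{j<k}|\tau_j|\ell(Z_j)=2\sum_{j<k,\ \tau_j>0}\tau_j\ell(Z_j)+\ell(X_0)-\ell(X_k)-\sum_{j<k}\tau_j\ell(X_j)\le C(\varepsilon+M\bar\ell).$$
By linearity of $\omega$, Lemma 3.2(b) and Cauchy-Schwarz,
$$|\omega(X_k)-\omega(X_0)|\le\sum_{j<k}|\tau_j|\Big(\sqrt{2\ell(Z_j)}+\sqrt{2\ell(X_j)}\Big)\le C\Big(\sqrt{M\varepsilon}+M\sqrt{\bar\ell}\Big).$$

Suppose that $M\le c_0\sqrt{\varepsilon/\bar\ell}$ for a small enough constant $c_0$. Then the right side is at most $\frac12\sqrt{\alpha\varepsilon}$, and so
$$h(X_k)\ge\gamma\,\omega(X_k)^2/2\ge\gamma\alpha\varepsilon/8 .$$

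Lemma 3.3(a) gives $M\le Ck\sqrt\varepsilon$, so the condition on $M$ holds for $k\le c/\sqrt{\bar\ell}$. Under (S') we have $M\le\sqrt{k\varepsilon/\beta}$, so it holds for $k\le c/\bar\ell$. The two values of $\bar\ell$ give the four cases. ∎

### A.4 Proof of Lemma 3.5

Rotation preserves singular values. With $\bar\sigma=\sigma_1(X^*)+\sigma_2(X^*)$, we have $\omega(X^\theta)=\bar\sigma\sin\theta$ and $\ell(X^\theta)=\bar\sigma(1-\cos\theta)$. The first claim follows from
$$\gamma\,\omega(X^\theta)^2/2\le h(X^\theta)\le2\lambda\ell(X^\theta)+\tfrac L2\|X^\theta-X^*\|^2\le C\theta^2 .$$

The sublevel set is a convex body in $\mathbb R^{mn}$ that contains $X^{\pm c\sqrt\varepsilon}$. On it, $\omega$ therefore ranges over an interval of length $R\ge c\sqrt\varepsilon$. The body contains the two cones joining any section $\{\omega=\text{const}\}$ to a maximizer and a minimizer of $\omega$. Comparing volumes shows that the density of $\omega$ is at most $mn/R$. Hence $\Pr(\omega^2\le\alpha\varepsilon)\le C\sqrt\alpha$. ∎

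### A.5 Proof of Lemma 3.6

For $E\in T$, the point $X^*+tE$ is feasible for small $t$, and $\langle\nabla f^*,E\rangle=0$. So (A1) gives $\langle\nabla^2f(X^*)E,E\rangle\ge\mu\|E\|^2$, and (c) follows by continuity.

An atom with $\ell(Z)=0$ lies in $\mathcal F$ and satisfies $\|Z-X^*\|\ge\sigma_r(X^*)$. For these atoms, (a) holds at $X=Y=X^*$. Continuity and compactness of the set of atoms give (a) for small $\eta$, $\mu_0$ and $\mathcal U$.

If $\ell(Z)\ge\eta$, then $\langle\nabla f^*,Z-X^*\rangle\ge\gamma\eta$. Shrinking $\mathcal U$ and $\mu_0$ gives (b). ∎

### A.6 Proof of Lemma 3.7

Consider a step $X\to X'$ with decrease $\Delta$, and put $t=|\tau|\le1$. If $\ell(Z)\ge\eta$, Lemma 3.6(b) forces $\tau\le0$ and $\Delta\ge\mu_0t\ge\mu_0t^2$.

Otherwise Lemma 3.6(a) applies along the segment. A step of the first kind then has $\Delta\ge\mu_0t^2/2$. For a backward step we have $X-X'=\frac t{1+t}(Z-X')$, so
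$$\Delta\ge\langle\nabla f(X'),X-X'\rangle+\mu_0t^2/2\ge-t\,g(X')+\mu_0t^2/2 .$$
The function $g$ is Lipschitz on $\mathcal B$, being a maximum of uniformly Lipschitz functions. Thus every backward step satisfies
$$t\le C\big(\sqrt\Delta+g(X')\big),\qquad g(X)\le g(X')+Ct .$$

Now take a run of the second kind. Let $\Delta_{\rm tot}$ be the total decrease over the run and the FW step that follows it. By (3), the gap at the end of the run is at most $C\sqrt{\Delta_{\rm tot}}$. Applying the last two inequalities at most $q$ times, from the end of the run to its start, gives $\tau^2\le C\Delta_{\rm tot}$ for each step of the run. Summing over all steps proves (S'). ∎

### A.7 Proof of Lemma 3.9

Let $P_X=\sum_{i\le r}u_iv_i^\top$. This is twice the off-diagonal block of the spectral projector for the top $r$ eigenvalues of $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. The projector for a separated group of eigenvalues is locally Lipschitz in the matrix [Davis and Kahan, 1970]. So, near the solution,
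$$\|P_X-P\|\le C\sqrt{h(X)}. \tag{7}$$
It follows that $\ell(u_iv_i^\top)=o(1)$ for $i\le r$, and $\ell(u_iv_i^\top)=1+o(1)$ for $i>r$. Since $HP^\top=0$ and $H^\top P=0$, we also have
$$Gv_i=\lambda u_i+o(1),\qquad G^\top u_i=\lambda v_i+o(1)\qquad(i\le r). \tag{8}$$

Put $\bar\lambda=\langle G,X\rangle=\lambda+o(1)$ and $G_\perp=(I-P_XP_X^\top)G(I-P_X^\top P_X)$. Then $\|G_\perp\|_{sp}\le\lambda-\gamma+o(1)\le\bar\lambda$. Hence $G'=\bar\lambda P_X+G_\perp$ has spectral norm $\bar\lambda$. Since $\sum_{i>r}\sigma_i\le w$, we have $\langle G',X\rangle\ge\bar\lambda(1-2w)$. Moreover,
$$\|G-G'\|^2\le\sum_{i\le r}\big(\|Gv_i-\bar\lambda u_i\|^2+\|G^\top u_i-\bar\lambda v_i\|^2\big)\le\sum_{i\le r}(2d_i^2+y_i^2).$$
The first claim now follows from
$$h\le\langle G,X^*-X\rangle\le C\|G-G'\|\sqrt h+2\bar\lambda w .$$

For the second claim, if $1-\|X\|_{NN}\ge w/2$, take $Z=-u_1v_1^\top$ and $\tau=-(1-\|X\|_{NN})/2$. Otherwise $\sigma_{r+1}\ge w/(2n)$, and we take $Z=u_{r+1}v_{r+1}^\top$ and $\tau=-\sigma_{r+1}$. The new nuclear norm is $1-2\tau^2$ in the first case and $(1+|\tau|)\|X\|_{NN}-|\tau|$ in the second, so both steps are feasible. In both cases $\ell(Z)\ge\eta$ and $|\tau|\le w\le\ell(X)=o(1)$. Lemma 3.6(b) gives the decrease. ∎

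### A.8 Proof of Theorem 3.10

**Reduction to a rotation.** By Lemma 3.9, either $w\ge c\varepsilon$ and one step suffices, or $|d_i|+y_i\ge c_1\sqrt\varepsilon$ for some $i\le r$. In the second case put $(u,v)=(u_i,v_i)$.

Let $\bar X=X+\tau(uv^\top-X)$ minimize $f$ on the feasible part of this line. All points with $|\tau|\le\sigma_r(X^*)/4$ are feasible, and the minimizer has $|\tau|\le C\sqrt\varepsilon$. So the derivative along the line vanishes at $\bar X$. By Lemma 3.6(a), the step gains at least $\mu_0\tau^2/2$. The pair $(u,v)$ is still a singular pair of $\bar X$, with singular value $\sigma\ge\sigma_r(X^*)/2$.

Passing from $X$ to $\bar X$, with $(u,v)$ fixed, changes $d_i$ and $y_i$ by at most $C|\tau|$ and makes $d_i$ zero. Hence either $|\tau|\ge c\sqrt\varepsilon$ and the stage is complete, or $y_i\ge2y$ at $\bar X$, where $y=c_1\sqrt\varepsilon/4$. In the latter case choose unit vectors $u'\perp u$ and $v'\perp v$ with
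$$\langle\nabla f(\bar X),u'v^\top+uv'^\top\rangle\le-2y .$$
We show that Algorithm 1 completes the stage.

**Feasibility.** If $S+\operatorname{diag}(\sigma,0)\succeq0$, the numerator in (5) has nuclear norm at most
$$(\|\bar X\|_{NN}-\sigma)+(\sigma+\operatorname{tr}S)\le1+\operatorname{tr}S .$$
The matrix $S(D)+\operatorname{diag}(\sigma,0)$ is positive semidefinite of rank one. So all points $X(S(D))$ and $X(S(D)+\xi\xi^\top)$ are feasible.

**Derivative bounds.** Let $\phi(S)=f(X(S))$. Denote its partial derivatives with respect to $S_{11},S_{12},S_{22}$ by $\phi_1,\phi_2,\phi_3$. Then
$$\phi_1(0)=0,\qquad\phi_2(0)\le-2y,\qquad\phi_3(0)\ge-g(\bar X)\ge-Cy .$$
With $E=uv^\top-X(S)$, differentiation gives
$$(1+\operatorname{tr}S)^2\phi_{11}=\langle\nabla^2f(X(S))E,E\rangle-2\langle\nabla f(X(S)),E\rangle .$$
For $S=o(1)$ this is at least $\mu_0-o(1)$, by Lemmas 3.6(a) and 3.2(a), because $\ell(uv^\top)=o(1)$.

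Consequently there is a constant $\Lambda\ge1$ with the following properties on the box $\max|S_{ij}|\le y/(3\Lambda)$. All second partial derivatives of $\phi$ are at most $\Lambda$ in absolute value, and
$$\phi_{11}\ge1/\Lambda,\qquad\phi_2\le-y,\qquad-\Lambda y\le\phi_3\le\Lambda. \tag{9}$$
Set $K=4\Lambda$. We take $\rho$ and $\zeta$ small in terms of $\Lambda$ and $\sigma_r(X^*)$, and then take $\varepsilon$ small.

**Descent along the path.** On the path (6), with dots denoting derivatives in $D$,
$$e\le b\le2K\rho a,\qquad b\le K\rho^2y,\qquad\dot b=2KD/y,\qquad0\le\dot e\le Cb\dot b .$$
The last bound uses $b\le D\dot b/2$, and its constant depends only on $\sigma_r(X^*)$.

At $\operatorname{diag}(-a,0)$ we have $-\Lambda a\le\phi_1\le-a/\Lambda$. The entries $b$ and $e$ change $\phi_1$ by at most $4\Lambda K\rho a\le a/(2\Lambda)$. Hence, on the path,
$$-2\Lambda a\le\phi_1\le-a/(2\Lambda). \tag{10}$$
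Since $2\Lambda D=y\dot b/4$, it follows that
$$\frac{d}{dD}\phi(S(D))\le2\Lambda D-y\dot b+C\Lambda b\dot b\le-\tfrac12y\dot b. \tag{11}$$

**One cycle.** Let $\Delta a,\Delta b,\Delta e$ be the increments from $D$ to $D'$. Since $y\le\sqrt D$, both choices of $t$ satisfy $t\le\zeta^2D$, and
$$\Delta a\le\zeta t,\qquad2K\zeta t\sqrt D\le\Delta b\le3K\zeta t\sqrt D,\qquad\frac{\Delta b}{\Delta a}\le3K\rho,\qquad0\le\Delta e\le CD\,\Delta b. \tag{12}$$

The matrix $\xi\xi^\top-(S(D')-S(D))$ has upper left entry $\xi_1^2+\Delta a>0$. It therefore has the form $\xi'\xi'^\top$ exactly when its determinant vanishes, that is, when
$$\Delta a\,\xi_2^2+2\Delta b\,\xi_1\xi_2=(\Delta b)^2+\Delta e\,(\xi_1^2+\Delta a). \tag{13}$$
For each $\xi_1\in[0,\sqrt t]$ this equation has a unique positive root $\xi_2$, which is continuous in $\xi_1$.

By (12), the last term of (13) is at most $(C\sqrt D/\zeta)(\Delta b)^2\le(\Delta b)^2$. Hence
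$$\xi_1\xi_2\le\Delta b,\qquad\xi_2^2\le2(\Delta b)^2/\Delta a\le6K\rho\,\Delta b. \tag{14}$$
As $\Delta b\le t\le D$, all matrices used below have entries at most $2\rho y$ in absolute value, so (9) applies to them.

Let $\Phi=\phi(S(D)+\xi\xi^\top)-\phi(S(D))$. At $\xi_1=0$, (9) and (14) give
$$\Phi\ge-\Lambda y\,\xi_2^2\ge-y\,\Delta b/8 .$$

At $\xi_1=\sqrt t$ we have $\xi_2^2\le(\Delta b)^2/t\le9K^2\zeta^2tD$. Also $\Delta a\,\xi_2^2\le\zeta(\Delta b)^2$, so (13) gives $\xi_1\xi_2\ge\Delta b/4$. Change the three entries one at a time, beginning with $S_{11}$. By (9) and (10),
$$\Phi\le-\frac{at}{2\Lambda}+\frac{\Lambda t^2}2-\frac{y\,\Delta b}4+9\Lambda K^2\zeta^2tD .$$
The two positive terms total at most $10\Lambda K^2\zeta^2tD$. On the other hand,
$$\frac{at}{2\Lambda}+\frac{y\,\Delta b}8\ge\frac{K\zeta t}4(a+y^2)=\frac{K\zeta tD}4 .$$
For small $\zeta$ this gives $\Phi\le-y\,\Delta b/8$.

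By the intermediate value theorem, some $\xi_1$ has $\Phi=-y\,\Delta b/8$, as line 3 requires. By (11), the whole cycle gains at least $y\,\Delta b/2$. So the backward step gains at least $3y\,\Delta b/8$, and both steps are descent steps.

We have $\|\xi\|^2\le2t$ and $\|\xi'\|^2=\|\xi\|^2+\Delta a-\Delta e\le3t$. Both steps therefore have $|\tau|\le4t$. If $t=\zeta^2y\sqrt D$, then
$$\tau^2\le16\zeta^2ty\sqrt D\le y\,\Delta b/8,$$
so both steps satisfy (S) with $\beta=1$.

**Counting cycles.** Since $D'\le2D$, the algorithm stops with $D\ge\rho y/2$. By (11), the total gain is at least
$$\tfrac12y\,b(\rho y/2)=\tfrac K2(\rho^2y^2/4-y^4)\ge c\varepsilon .$$
If $t=\zeta^2D$, then $D'-D=\zeta^3y\sqrt D$. So $\sqrt D$ grows by at least $\zeta^3y/3$ per cycle, and there are at most $Cy^{-1/2}=C\varepsilon^{-1/4}$ cycles. If $t=\zeta^2y\sqrt D$, then $D'-D=\zeta^3y^2$, and there are at most $C/y=C\varepsilon^{-1/2}$ cycles. ∎

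### A.9 Proof of Theorem 3.11

Let $\rho$ be a small constant. While $g(X)<\rho\sqrt\varepsilon$, move toward an FW atom $Z$ by the step $\tau>0$ that leaves $f$ unchanged. Such a $\tau<1$ exists, because the initial slope is $-g(X)<0$ and $h(Z)\ge\mu\sigma_r(X^*)^2/2>\varepsilon$. Smoothness and Lemma 3.3(a) give
$$g(X)/(2L)\le\tau\le C\sqrt\varepsilon .$$
Once $g(X)\ge\rho\sqrt\varepsilon$, a short step completes the stage by (3). It remains to count the level steps.

Let $X^\flat$ minimize $f$ over $X+T$, with no feasibility constraint. By convexity and Lemmas 3.6(c) and 3.2(c), this minimizer exists, and
$$\|X-X^\flat\|\le Cg(X),\qquad e(X):=f(X)-f(X^\flat)\in[0,Cg(X)^2].$$

For a level step $X\to X'$, put $Y=X^\flat+\tau(Z-Z_{\mathcal F})-\tau(X^\flat-X^*)$. Then
$$X'-Y=(1-\tau)(X-X^\flat)+\tau(Z_{\mathcal F}-X^*)\in T .$$
Lemmas 3.3(c) and 3.2(b) give $\|Z-Z_{\mathcal F}\|\le C\sqrt\varepsilon$. Since $\langle\nabla f(X),Z-Z_{\mathcal F}\rangle\le0$, we get $\langle\nabla f(X^\flat),Z-Z_{\mathcal F}\rangle\le Cg(X)\sqrt\varepsilon$. Convexity gives $\langle\nabla f(X^\flat),X^\flat-X^*\rangle\ge\varepsilon-e(X)$. Hence, for small $\rho$ and $\varepsilon$,
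$$f(X'^\flat)\le f(Y)\le f(X^\flat)+\tau\big(C\rho\varepsilon-\varepsilon+e(X)\big)+C\tau^2\varepsilon\le f(X^\flat)-\tau\varepsilon/2 .$$

Let $e_j$ be the value of $e$ after $j$ level steps. Since $f(X')=f(X)$ and $g\ge\max\{\varepsilon,c\sqrt e\}$,
$$e_{j+1}\ge e_j+c\,\varepsilon\max\{\varepsilon,\sqrt{e_j}\}.$$
By induction, $e_j\ge c'\varepsilon^2j^2$ for a small constant $c'$. But $e_j\le Cg^2\le C\varepsilon$, so $j\le C\varepsilon^{-1/2}$. ∎

### A.10 Proof of Lemma 4.2

We may assume $\alpha\le1/(2A)$. Put $V_j=a_j-\alpha h_j$. Then $V_0>0$ and $h_j\le2A(V_j+\Delta_j)$. Young's inequality gives $Ah_j^{1/2}\Delta_j^{3/4}\le\frac\alpha2\Delta_j+Ch_j^2$. Therefore
$$V_{j+1}\ge V_j+\tfrac\alpha2\Delta_j-C_1(V_j^2+\Delta_j^2)\ge V_j-C_1V_j^2,$$
because $\Delta_j\le h_0$ is small. Also $V_j\le Ah_0\le1/(2C_1)$. By induction, $V_j>0$ and $1/V_{j+1}\le1/V_j+2C_1$. The claim follows from $h_j\ge V_j/A$. ∎

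### A.11 Proof of Theorem 4.1

The upper bounds follow from (3). For the lower bounds we apply Lemma 4.2, taking $a=\ell$ in (a) and $a=\psi$ in (b). In both cases Lemma 3.2 gives $a_j\le h_j/\gamma$ and $a_0\ge\alpha h_0/2>\alpha h_0/4$. It remains to check the other two inequalities.

**(a)** Let $X$ be an iterate of rank $r$ with error $h$. A rank-drop candidate at $X$ has error at least $\mu\sigma_r(X^*)^2/2$ and is rejected. So the next step is an FW step $X'=(1-\tau)X+\tau Z$, with $Z=uv^\top$. The rank of $X'$ is $r$ or $r+1$.

We first bound $\sigma:=\sigma_{r+1}(X')$. Split $u=(u_\parallel,u_\perp)$ and $v=(v_\parallel,v_\perp)$ along the column and row spaces of $X$. Let $Q$ project onto the orthogonal complement of the column space. Then $QU_*=Q(X^*-X)V_*\Sigma_*^{-1}$, and Lemmas 3.3(c) and 3.2(b) give
$$\|u_\perp\|=\|QZ\|\le\|Z-Z_{\mathcal F}\|+\|QU_*\|\le C\sqrt h .$$
Likewise $\|v_\perp\|\le C\sqrt h$. The leading $r\times r$ block $B$ of $X'$ has a bounded inverse, and its Schur complement is
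$$\tau(1-\tau v_\parallel^\top B^{-1}u_\parallel)\,u_\perp v_\perp^\top .$$
Subtracting this from the trailing block leaves a matrix of rank $r$. Thus $\sigma\le C\tau h$.

Suppose $\sigma>0$, and let $(s,t)$ be the candidate at $X'$. We claim that the first $r$ coordinates of $s$ and $t$ are $o(1)$. By (8), the first $r$ rows of both $W$ and $W^\top$ equal $-\lambda[I\ \ 0]+o(1)$.

- In the exterior case, $\frac12(W+W^\top)s=\nu\Sigma^{-1}s$, where the maximal ratio $\nu$ is at least $\sigma W_{r+1,r+1}\ge-o(1)$. Row $i\le r$ gives $(\lambda+\nu/\sigma_i)s_i=o(1)$, which proves the claim.
- In the interior case, $|\nu|=|s^\top Wt|/s^\top\Sigma^{-1}t\le L\kappa=o(1)$. The first $r$ coordinates of the two null vector equations prove the claim.

Since $s^\top\Sigma^{-1}t>0$, it follows that $s^\top\Sigma^{-1}t=(1+o(1))/\sigma$. The step (4) therefore has size at most $2\sigma$. By (7), its atom has depth $1+o(1)$, so the step is accepted by Lemma 3.6(b). Depths lie in $[0,2]$, so it lowers $\ell$ by at most $4\sigma$.

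RDFW thus proceeds in rounds of one or two steps between points of rank $r$. Let $\Delta$ be the decrease in a round and $X''$ its last point. By (3) and Lemma 3.6(a), $h^2\le g(X)^2\le C\Delta$ and $\tau^2\le C\Delta$. Hence
$$\ell(X'')\ge(1-\tau)\ell(X)-4\sigma\ge\ell(X)-C\tau h\ge\ell(X)-Ch^{1/2}\Delta^{3/4}.$$
Lemma 3.2(c) gives $h\le C(\ell(X)+\Delta)$. So Lemma 4.2 applies to the rounds.

**(b)** Consider a step $X'=X+\tau(Z-X)$ with decrease $\Delta$, and put $h=h(X)$. Greediness, (3) and Lemma 3.9 give $g(X)^2+w\le C\Delta$. Since $\ell=\psi+w$, Lemma 3.2(c) yields $h\le C(\psi(X)+\Delta)$.

Next, $\tau^2\le C\Delta$. If $\ell(Z)\ge\eta$, this follows from Lemma 3.6(b). Otherwise, by Lemma 3.6(a), the step to the midpoint of $[X,X']$ gains at least $\mu_0\tau^2/8$, and greediness applies.

Put $R=P_X-P$, so that $\langle R,X\rangle=\psi(X)$. On $\mathcal F$ we have $-\langle R,\cdot\rangle=1-\langle P_X,\cdot\rangle\ge0$. The point $X^*$ is a convex combination of $Z_{\mathcal F}$, with weight $\sigma_r(X^*)$, and another point of $\mathcal F$. Thus, by (7),
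$$0\le-\sigma_r(X^*)\langle R,Z_{\mathcal F}\rangle\le-\langle R,X^*\rangle=\langle R,X-X^*\rangle-\psi(X)\le Ch .$$
With Lemma 3.2(b), this gives
$$|\langle R,Z\rangle|\le C\big(\sqrt{h\,\ell(Z)}+h\big). \tag{15}$$

We claim that $|\tau|\ell(Z)\le C\Delta$. For a forward step this follows from Lemma 3.3(b). For a backward step, the inequality $\langle P_X,X'\rangle\le1$ reads
$$|\tau|\big(\ell(Z)-\langle R,Z\rangle\big)\le(1+|\tau|)w .$$
By (15), the bracket is at least $\ell(Z)/2-Ch$. So $|\tau|\ell(Z)\le C(w+|\tau|h)\le C\Delta$, using $h\le g(X)\le C\sqrt\Delta$.

Finally, $\sum_{i\le r}\sigma_i(X')\ge\langle P_X,X'\rangle$. Therefore
$$\psi(X')\ge(1-\tau)\psi(X)+\tau\langle R,Z\rangle\ge\psi(X)-C|\tau|h-C\sqrt{h|\tau|\Delta}\ge\psi(X)-Ch^{1/2}\Delta^{3/4}.$$
Lemma 4.2 completes the proof. ∎
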